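# Chain Policies for Practical Stabilization: The Worst-Case Sample Complexity Exponent Is $d-1$ for $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonparametric chain policy (NCP) controls a nonlinear system by replaying stored input signals chosen by a nearest-neighbor rule. Consider a Lipschitz system on $\mathbb R^d$ that is exponentially stabilizable with rate $\lambda$ and gain $K$. Siegelmann and Mallada showed that $O((3/\rho)^d\log(R/c))$ stored trajectories bring a ball of radius $R$ to within $c$ of the equilibrium at any rate $\alpha<\lambda$. For $K>1$, the parameter $\rho$ is exponentially small in $1/(\lambda-\alpha)$.

Under the same hypotheses on the system, for $d\ge2$ and $\rho\le1/8$, we lower the exponent from $d$ to $d-1$ and keep the closed-loop gain below $2K$. The price is an explicit prefactor. It is $O(\log^2(1/\rho))$ as $\alpha\to\lambda$, for fixed $K>1$, a fixed global Lipschitz constant $L$, and a tuned horizon.

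We also prove a lower bound that holds for every rule of selecting stored signals. In any $\ell_p$ norm, with $K>1$, $d\ge4$ and $L\ge\frac{d-1}{d-3}\lambda$, the bounds match: the worst-case number of trajectories per unit of $\log(R/c)$ is $K^{((d-1)(L+\lambda)+o(1))/(\lambda-\alpha)}$. For $d=3$ the exponents match in the limit $L/\lambda\to\infty$. Finally, for a class of analytic systems that includes the accessible bilinear ones, the count is polynomial in $1/(\lambda-\alpha)$.

## I. Introduction

*Data-driven control* builds feedback laws from recorded trajectories, and a basic question is how many trajectories a given guarantee requires. For *linear systems*, both constructive methods [1] and hardness results [2] are available.

For *nonlinear systems*, Siegelmann and Mallada [3] introduced NCPs and proved, from Lipschitz continuity and stabilizability alone, that $O((3/\rho)^d\log(R/c))$ trajectories suffice. A later bound for verifying the stability of autonomous systems has the same form [4]. Ouyang, Liu and Mallada [5] avoid covering the whole state space for Hamiltonian systems, whose free motion returns to the stored data. Their guarantee is reachability rather than a decay rate. Known lower bounds concern other quantities: bit rates [6], [7], quantizer complexity for linear plants [8], and statistical risk under random demonstrations [9].

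To our knowledge, the bound of [3] is the best available for general Lipschitz systems, and no matching lower bound is known. The exponent matters because $1/\rho\ge K^{(L+\alpha)/(\lambda-\alpha)}$. The closed-loop gain guaranteed in [3] also grows exponentially in $1/(\lambda-\alpha)$ when $K>1$.

We address both issues with the notion of a *gate*, a set that every state can reach by a short motion. Long stabilizing signals need very accurate initial states, and we store them only near the gate. Elsewhere we store short signals that lead to the gate and need not decrease the norm.

The long signals and their Grönwall estimate come from [3]. Gates are a controlled version of Poincaré sections. They share with [5], and with sequential composition [10], the idea of bringing the state to where a stored controller applies. Our lower bound combines a Smale horseshoe with the amplification of small inputs familiar from the control of chaos [11].

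**Contributions.**

1. **Smaller exponent and bounded gain.** For $d\ge2$, $\rho\le1/8$ and any norm, Theorem 2 replaces $(3/\rho)^d$ by $(3/\rho)^{d-1}$ times an explicit prefactor, with gain below $2K$.
2. **Polynomial complexity under accessibility.** Suppose that $f$ is globally Lipschitz, and that finitely many inputs give analytic fields vanishing at the equilibrium. If these fields and their linearizations satisfy the Lie algebra rank condition elsewhere, the dependence on $1/(\lambda-\alpha)$ is polynomial (Theorem 3).
3. **Optimality.** For $\ell_p$ norms, $d\ge3$, $K>1$ and $L>\lambda$, the worst-case exponent is at least $\min\{d-1,\ 2(d-2)L/(L+\lambda)\}$, whatever the selection rule (Theorem 4 and Corollary 1).

As in [3], we count stored trajectories and not the effort of finding them.

**Organization.** Section II fixes the setting. Section III builds a policy from a gate, and Section IV constructs gates. Section V proves the lower bound. Section VI lists what remains open.

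**Notation.** Unless stated otherwise, $\|\cdot\|$ is any norm on $\mathbb R^d$. We write $B_r(x)$ for its closed balls, $B_r:=B_r(0)$, and $\mathrm d(x,\Sigma)$ for the distance to a set. Also, $[t]_+:=\max\{t,0\}$.

## II. Preliminaries

We study the system
$$\dot x=f(x,u),\qquad x\in\mathbb R^d,\quad u\in U\subseteq\mathbb R^{n_u},\tag{1}$$
with measurable inputs and solutions $\phi(t,x,u)$. The equilibrium is placed at the origin, so $f(0,u^*)=0$ for some $u^*\in U$. The set of states reachable from $S$ in time at most $t$ is $\mathcal R^t(S)$.

**Assumption 1 (Regularity).** Solutions exist for all $t\ge0$, and $f$ is locally Lipschitz in $x$, uniformly in $u$.

### A. Practical Exponential Stabilizability

**Assumption 2 (Exponential Stabilizability).** There are $K\ge1$ and $\lambda>0$ such that every $x\in\mathbb R^d$ has an input $u_x$ with $\|\phi(t,x,u_x)\|\le Ke^{-\lambda t}\|x\|$ for all $t\ge0$.

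Throughout, $S:=B_R$, $0<c\le R$, and $0<\alpha<\lambda$.

**Definition 1 (Stabilizing Alphabet).** An *alphabet* $\mathcal A$ is a finite set of signals $v:(0,\tau_v]\to U$ with $\tau_v>0$. It is *$(C,\alpha,c)$-stabilizing on $S$* if, for each $x\in S$, some infinite concatenation $u$ of its signals satisfies
$$\|\phi(t,x,u)\|\le Ce^{-\alpha t}\|x\|+c,\qquad\forall t\ge0.\tag{2}$$

### B. Nonparametric Chain Policies

**Definition 2 (NCP [3]).** An NCP of *size* $N$ consists of triples $\mathcal K=\{(x_i,r_i,v_i)\}_{i=1}^N$ and a default signal $v_0$. At a state $x\in\bigcup_iB_{r_i}(x_i)$ it selects a signal $v_i$ that minimizes $\|x-x_i\|/r_i$. Elsewhere it selects $v_0$. The signal is played to its end, and the selection is repeated. The resulting input is denoted $u_{\mathcal K,x}$.

An NCP of size $N$ that achieves (2) gives a stabilizing alphabet with at most $N+1$ signals. The signals we store are either piecewise constant or restrictions of the $u_x$. They are thus piecewise continuous, as [3] requires, whenever the $u_x$ are.

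Put $\gamma:=\lambda-\alpha$ and fix $\tau>\ln K/\gamma$. As in [3], let $L<\infty$ be a Lipschitz constant of $f(\cdot,u)$ on $\mathcal R^\tau(S)$ for all $u$. Set
$$\Lambda:=L+\lambda,\qquad\theta:=1-Ke^{-\gamma\tau},\qquad\rho:=\frac{\theta}{1+e^{(L+\alpha)\tau}}.\tag{3}$$
Theorem 3 of [3], which is proved there for the maximum norm, gives an NCP achieving (2) with
$$C=e^{\alpha\tau}(1+L\tau e^{L\tau}),\qquad N=O\big((3/\rho)^d\log(R/c)\big).\tag{4}$$

For asymptotic statements we use the class $\mathcal F=\mathcal F(d,K,\lambda,L)$. It consists of the systems satisfying Assumptions 1 and 2 for which every $f(\cdot,u)$ is $L$-Lipschitz on all of $\mathbb R^d$. On this class we take the *tuned horizon* $\tau=\ln K/\gamma+1/\Lambda$. Then, as $\gamma\to0$,
$$\theta=\Theta(\gamma),\qquad1/\rho=\Theta\big(\gamma^{-1}K^{\Lambda/\gamma}\big).\tag{5}$$
No admissible horizon gives $1/\rho<K^{\Lambda/\gamma-1}$.

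## III. Gates

In Sections III and IV we assume $\rho\le1/8$. This holds, for example, whenever $(L+\alpha)\tau\ge2$. Define
$$h:=\frac{\theta}{20(1+\Lambda\tau)},\qquad\tau':=(1-h)\tau,\qquad\rho':=\frac{4\rho}5,\qquad\varepsilon:=\frac c{4K}.$$
Since $\theta\le\min\{1,\gamma\tau\}$, we have
$$h\le\tfrac1{20},\qquad\tfrac h\Lambda\le\tau',\qquad\Lambda\tau h\le\tfrac\theta{20},\qquad Ke^{-\gamma\tau'}\le(1-\theta)e^{\theta/20}\le1.\tag{6}$$
Grönwall's inequality gives
$$\|\phi(t,x,u)-\phi(t,y,u)\|\le e^{Lt}\|x-y\|\tag{7}$$
as long as both trajectories stay in $\mathcal R^\tau(S)$. In particular, (7) holds when $x,y\in\mathcal R^{h\tau}(S)$ and $t\le\tau'$. The policy will cover the set
$$X:=\{x\in\mathcal R^{h\tau}(S):\ \varepsilon\le\|x\|\le2R\}.$$

**Definition 3 (Hop and Gate).** A *hop* at $x$ is a signal $v$ of duration $\tau_v\in(0,h/\Lambda]$ such that $\|\phi(t,x,v)-x\|\le h\|x\|$ for $t\le\tau_v$. A set $\Sigma\subseteq\mathbb R^d$ is a *gate* if every $x\in X\setminus\Sigma$ has a hop $v$ with $\phi(\tau_v,x,v)\in\Sigma$.

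Given a gate, we use balls that grow with the distance from it, as in a Whitney covering. Their radius is
$$r(x):=\max\{\mathrm d(x,\Sigma)/8,\ \rho'\|x\|\}.$$

**Lemma 1 (Covering Lemma).** *Let $\Sigma$ be a gate and $\Omega:=\{x:\varepsilon/2\le\|x\|\le3R\}$. There are $x_1,\dots,x_N\in X$ such that the balls $B_{r(x_i)}(x_i)$ cover $X$ and*
$$N\le\frac{(9/4)^d}{\operatorname{vol}B_1}\int_\Omega r(x)^{-d}\,dx.\tag{8}$$

*Proof.* The function $r$ is $\frac18$-Lipschitz. On $X$ we have $\mathrm d(x,\Sigma)\le h\|x\|$, and hence $r(x)\le\|x\|/10$.

Take points $x_i\in X$, put $r_i=r(x_i)$, and suppose that the balls $B_{8r_i/17}(x_i)$ are disjoint. These balls lie in $\Omega$. On the $i$-th one, $r\le\frac{18}{17}r_i$, so it contributes at least $(4/9)^d\operatorname{vol}B_1$ to the integral. Every such family therefore satisfies (8).

Now take a maximal family. For each $x\in X$ there is an $i$ with
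$$\|x-x_i\|\le\tfrac8{17}\big(r(x)+r_i\big)\le\tfrac{16}{17}r_i+\tfrac1{17}\|x-x_i\|.$$
Hence $\|x-x_i\|\le r_i$. ∎

A hop that takes a center exactly to the gate takes the rest of its ball close to the gate, where the balls are smaller. The next theorem shows that repeating this step costs almost no time.

**Theorem 1 (Practical Exponential Stabilization via Gates).** *Let Assumptions 1 and 2 hold, let $\rho\le1/8$, and let $\Sigma$ be a gate. There is an NCP whose size satisfies (8) and such that, for all $x\in S$ and $t\ge0$,*
$$\|\phi(t,x,u_{\mathcal K,x})\|\le\max\{Ce^{-\alpha t}\|x\|,\ c\},\qquad C:=Ke^{2\rho+\theta/6}<2K.\tag{9}$$

*Proof.* Take the centers of Lemma 1, with $r_i=r(x_i)$, and assign signals as follows.

- If $r_i=\rho'\|x_i\|$, let $v_i$ be the restriction of $u_{x_i}$ to $(0,\tau']$. We call this signal a *launch*.
- Otherwise, let $v_i$ be a hop from $x_i$ to $\Sigma$.
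- Let $v_0\equiv u^*$ on $(0,h/\Lambda]$.

We use only the fact that a selected ball contains the current state, so ties may be broken arbitrarily. Write $D(x):=\mathrm d(x,\Sigma)/\|x\|$.

**Step 1: One hop.** Let $v_i$ be a hop and $x\in B_{r_i}(x_i)\cap\mathcal R^{h\tau}(S)$. Then $\rho'\|x_i\|<r_i\le h\|x_i\|/8$ and $7r_i\le\mathrm d(x,\Sigma)\le9r_i$. Since $\|x\|/\|x_i\|$ is within $1/160$ of one,
$$4\rho\le D(x)\le2h.\tag{10}$$
By (7), throughout the hop,
$$\|\phi(t,x,v_i)-x\|\le e^hr_i+h\|x_i\|+r_i\le2h\|x\|.\tag{11}$$
The endpoint $x^+$ satisfies $\mathrm d(x^+,\Sigma)\le e^hr_i$, so
$$D(x^+)\le\frac{e^h}{7(1-2h)}D(x)\le e^{-1}D(x).\tag{12}$$

**Step 2: Consecutive hops.** Start from $x\in S$. Suppose that the first $j$ signals are hops and that $j-1\le\Lambda\tau$. Each of them starts by time $h\tau$, so Step 1 applies to all of them. By (10) and (12),
$$e^{j-1}\le\frac h{2\rho}\le\frac{e^{\Lambda\tau}}{20},$$
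and thus $j<\Lambda\tau$. By induction, fewer than $\Lambda\tau$ hops precede the first launch or default signal, and that signal starts in $\mathcal R^{h\tau}(S)$.

By (11), each hop multiplies $e^{\alpha t}\|\phi(t)\|$ by at most $e^h(1+2h)\le e^{3h}$. By (6), throughout these hops,
$$e^{\alpha t}\|\phi(t)\|\le e^{3\theta/20}\|x\|.\tag{13}$$

**Step 3: One launch.** Let $v_i$ be a launch and $x\in B_{r_i}(x_i)\cap\mathcal R^{h\tau}(S)$. Then $\|x_i\|\le\|x\|/(1-\rho')$. For $t\le\tau'$, (7) gives
$$e^{\alpha t}\|\phi(t,x,v_i)\|\le g(t)\|x\|,\qquad g(t):=\frac{Ke^{-\gamma t}+\rho'e^{(L+\alpha)t}}{1-\rho'}.$$
We have $g(0)\le K\frac{1+\rho'}{1-\rho'}\le Ke^{2\rho}$. From (6) and the identity $\rho'(1+e^{(L+\alpha)\tau})=4\theta/5$,
$$g(\tau')\le e^{\theta/20}\,\frac{1-\rho'-\theta/5}{1-\rho'}\le e^{-3\theta/20}.$$
Since $g$ is convex, $g\le Ke^{2\rho}$ on $[0,\tau']$.

**Step 4: Rounds.** A *round* is a possibly empty run of hops followed by one launch or default signal. Consider a round that starts at $x\in S$.

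If it ends with a launch, Steps 2 and 3 show that $e^{\alpha t}\|\phi(t)\|$ is at most $C\|x\|$ during the round and at most $\|x\|$ at its end. The next round then starts in $S$. This proves (9) up to the first default signal.

When the default signal is selected, the state is in $\mathcal R^{h\tau}(S)\setminus X$, and by (13) its norm is at most $2R$. Its norm is therefore below $\varepsilon$. By (7) with $y=0$, it stays in $B_{2\varepsilon}\subseteq S$ while $v_0$ is played. All later rounds then start in $B_{2\varepsilon}$ and remain in $B_{2C\varepsilon}\subseteq B_c$.

There are finitely many durations, all positive, so the rounds exhaust $[0,\infty)$. ∎

The trivial gate $\Sigma=\mathbb R^d$ gives $N\le d\,(45/(16\rho))^d\ln(24KR/c)$. Since $45/16<3$, this recovers the scaling in (4), now with gain below $2K$. Thinner gates give smaller policies.

## IV. Sample Complexity of Chain Policies

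### A. Lipschitz Systems

We show that a gate made of hypersurfaces always exists. No controllability is needed, because stabilizability already forces every nonzero state to be able to move.

**Lemma 2 (Mobility Lemma).** *Let $\eta:=\frac{\alpha h}{2\Lambda}(2K)^{-\Lambda/\lambda}$. For every $x\in X$, some trajectory from $x$ reaches distance $\eta\|x\|$ from $x$ within time $h/\Lambda$.*

*Proof.* Suppose not. Let $T:=\min\{\tau',\ln(2K)/\lambda\}$, which is at least $h/\Lambda$ by (6). Split $[0,T]$ into $n=\lceil\Lambda T/h\rceil\le2\Lambda T/h$ equal intervals, and put $y_l:=\phi(lT/n,x,u_x)$.

Apply the next piece of $u_x$ both from $y_l$ and from $x$. Both trajectories stay in $\mathcal R^\tau(S)$, so (7) gives
$$\|y_{l+1}-x\|<e^{LT/n}\|y_l-x\|+\eta\|x\|.$$
Using $e^{\Lambda T}\le(2K)^{\Lambda/\lambda}$, we obtain
$$1-Ke^{-\lambda T}\le\frac{\|y_n-x\|}{\|x\|}<ne^{LT}\eta\le\alpha Te^{-\lambda T}.$$
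That is, $e^{\lambda T}<K+\alpha T$.

If $T=\tau'$, then (6) gives $e^{\lambda T}\ge Ke^{\alpha T}\ge K+\alpha T$. Otherwise $e^{\lambda T}=2K\ge K+\ln(2K)\ge K+\alpha T$. Both cases give a contradiction. ∎

**Theorem 2 (Sample Complexity with Exponent $d-1$).** *Let Assumptions 1 and 2 hold, with $d\ge2$ and $\rho\le1/8$. There is an NCP with the following properties.*

*(i)* **Practical exponential stability.** *The bound (9) holds for all $x\in S$.*

*(ii)* **Sample complexity.** *For an absolute constant $A_0$,*
$$N\le A_0\,\frac\Lambda\alpha(2K)^{\Lambda/\lambda}\,\frac{1+\Lambda\tau}\theta\left(\frac3\rho\right)^{d-1}\ln\frac{24KR}c.\tag{14}$$

**Remark 1 (Performance–Complexity Trade-off).** On $\mathcal F$, with $K>1$ and the tuned horizon, the prefactor in (14) is $O(\gamma^{-2})=O(\log^2(1/\rho))$ as $\gamma\to0$. By (5),
$$N=O\Big(\gamma^{-(d+1)}K^{(d-1)\Lambda/\gamma}\ln\frac{24KR}c\Big),\qquad C=K(1+O(\gamma)).\tag{15}$$
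For $L>0$, both are smaller than their counterparts in (4) by a factor $K^{(\Lambda-o(1))/\gamma}$. We have not optimized $A_0$, and for moderate $\rho$ the trivial gate may give the smaller count.

*Proof.* By Theorem 1, it suffices to find a gate for which the integral in (8) is small.

**Step 1: A family of gates.** By Auerbach's lemma, there are linear functionals $e_1^*,\dots,e_d^*$ of norm one with $\|x\|\le\sum_j|e_j^*(x)|$. For $x\ne0$, define
$$F_0(x):=\ln\|x\|,\qquad F_j(x):=e_j^*(x)/\|x\|\quad(1\le j\le d).$$
Let $\Delta:=\eta/(d+2)$. For $\omega\in[0,\Delta)$, set
$$\Sigma_\omega:=\bigcup_{j=0}^d\{x\ne0:\ F_j(x)\in\omega+\Delta\mathbb Z\}.$$
If $|F_j(y)-F_j(x)|<\Delta$ for all $j$, then
$$\|y-x\|\le\big|\|y\|-\|x\|\big|+\|x\|\,\Big\|\frac y{\|y\|}-\frac x{\|x\|}\Big\|<(2+d)\Delta\|x\|=\eta\|x\|.$$
Take the trajectory of Lemma 2 and stop it when it first reaches distance $\eta\|x\|\le h\|x\|$ from $x$. Some $F_j$ changes by at least $\Delta$ along it, so it meets $\Sigma_\omega$. Thus every $\Sigma_\omega$ is a gate.

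**Step 2: Averaging.** Choose $\omega$ uniformly, and let $D(x)=\mathrm d(x,\Sigma_\omega)/\|x\|$. If $\|y-x\|\le t\|x\|$ with $t\le1/2$, then $|F_j(y)-F_j(x)|\le2t$ for every $j$. Hence
$$\Pr[D(x)<t]\le At,\qquad A:=4(d+1)/\Delta.$$
For $t>1/2$ this bound is trivially true. Since $d\ge2$,
$$\mathbb E\,\frac{\|x\|^d}{r(x)^d}=\int_{\rho'}^\infty d\,t^{-d-1}\Pr[D(x)<8t]\,dt\le16A(\rho')^{1-d}.$$

**Step 3: Number of triples.** We have $\int_\Omega\|x\|^{-d}dx=d\,\operatorname{vol}(B_1)\ln(24KR/c)$. By Fubini's theorem and (8), some $\omega$ gives
$$N\le\frac{144\,d(d+1)(d+2)}\eta\Big(\frac{15}{16}\Big)^{d-1}\Big(\frac3\rho\Big)^{d-1}\ln\frac{24KR}c.$$
The sequence $d(d+1)(d+2)(15/16)^{d-1}$ is bounded. Substituting $\eta$ and $h$ gives (14). ∎

### B. Accessible Systems

When the endpoints of hops fill an open set, a discrete set can serve as a gate. Recall that a family of vector fields satisfies the *Lie algebra rank condition* (LARC) at a point if the fields and their iterated brackets span $\mathbb R^d$ there.

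We use Krener's theorem [12], [13, Sec. 4.2] in the following form. If a family of smooth fields satisfies the LARC at $\xi$, then it contains fields $g_1,\dots,g_d$, possibly repeated, such that the map $t\mapsto e^{t_dg_d}\circ\dots\circ e^{t_1g_1}(\xi)$ has a nonsingular Jacobian at some $t$.

**Theorem 3 (Polynomial Sample Complexity).** *Let $f\in\mathcal F$. Suppose that, for $u$ in a finite set $U_0\subseteq U$, the fields $f(\cdot,u)$ are real analytic and vanish at the origin. Suppose also that this family, and the family of its linearizations at the origin, satisfy the LARC at every $x\ne0$. Then there is $\nu<\infty$ such that, as $\gamma\to0$, (9) is achieved with the tuned horizon by an NCP of size*
$$N=O\big(\gamma^{-\nu}\ln(24KR/c)\big).$$
*The exponent $\nu$ and the implied constant may depend on the system and on $R$, but not on $\alpha$ or $c$.*

For a bilinear system $\dot x=A(u)x$, the two rank conditions coincide.

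*Proof.* **Step 1: Hops fill a ball.** The fields $g_u(\xi,s):=f(s\xi,u)/s$, $u\in U_0$, extend analytically to $s=0$, where they are the linearizations. They are $L$-Lipschitz in $\xi$, so their flows are complete. They satisfy the LARC in $\xi$ on the compact set $Q:=\{\|\xi\|=1\}\times[0,2R]$.

Fix $(\xi_0,s_0)\in Q$. Let $\Phi(t;\xi,s)$ be the composition of flows that Krener's theorem gives at this point, and let $\mathcal J:=\det D_t\Phi$. By analyticity there is $t^0\in(0,1)^d$ such that $\sigma\mapsto\mathcal J(\sigma t^0;\xi_0,s_0)$ has a nonzero derivative of some order $n\ge0$ at zero. This derivative stays bounded away from zero for $(\sigma,\xi,s)$ near $(0,\xi_0,s_0)$.

Take an $n$-th finite difference in $\sigma$. It shows that, for all nearby $(\xi,s)$ and all small $\ell>0$, some $\sigma\in[\ell/2,\ell]$ has $|\mathcal J(\sigma t^0;\xi,s)|\ge b_1\ell^n$. Here and below, the constants $b_i>0$ do not depend on $\ell,\xi,s$.

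The first two derivatives of $\Phi$ are locally bounded, so the least singular value of $D_t\Phi$ at $\sigma t^0$ is at least $b_2\ell^n$. For small $b_3$, the ball of radius $b_3\ell^{n+1}$ about $\sigma t^0$ lies in $(0,\ell)^d$. By the inverse function theorem, its image contains a ball of radius $b_4\ell^{2n+1}$.

If $\ell$ is a sufficiently small fixed multiple of $h$, each $t\in(0,\ell)^d$ defines a hop at $x=s\xi$ that ends at $s\Phi(t;\xi,s)$. By compactness of $Q$, there are $b_5\in(0,1/2]$ and $n_*$ with the following property. For $0<\|x\|\le2R$, the endpoints of the hops at $x$ contain a ball of radius $2\beta\|x\|$, where $\beta:=b_5h^{n_*}$.

**Step 2: A discrete gate.** Let $\Sigma_0$ be a $\beta$-net in the shell $\{1\le\|x\|\le2\}$ with at most $(5/\beta)^d$ points, and put $\Sigma:=\bigcup_{l\in\mathbb Z}2^l\Sigma_0$. Every $y\ne0$ is within $\beta\|y\|$ of $\Sigma$, so $\Sigma$ is a gate by Step 1.

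Since $r(2x)=2r(x)$, the integral of $r^{-d}$ is the same over every dyadic shell. At most $4|\Sigma_0|$ points of $\Sigma$ are nearest to a point of $\{1\le\|x\|\le2\}$. Each contributes at most
$$\int_{B_1}\max\{\|y\|/8,\rho'\}^{-d}dy\le8^d\big(1+d\ln(1/\rho)\big)\operatorname{vol}B_1.$$
By (5), $1/h=O(\gamma^{-2})$ and $\ln(1/\rho)=O(1/\gamma)$. Theorem 1 now gives the claim with $\nu=2dn_*+1$. ∎

## V. Lower Bounds for Stabilizing Alphabets

Without additional structure, the exponent in Theorem 2 cannot be lowered when $d\ge3$. We prove this for alphabets, so the result also covers selection rules that use memory, exact measurements and full knowledge of $f$.

**Theorem 4 (Lower Bound).** *Let $\|\cdot\|$ be an $\ell_p$ norm, $1\le p\le\infty$. Let $d\ge3$, $K>1$, $L>\lambda$, and*
$$0<\Gamma<\Gamma_*:=\min\{(d-1)(L+\lambda),\ 2(d-2)L\}.$$
*There are $\gamma_0,A_1>0$ such that, for each $\alpha$ with $\gamma\le\gamma_0$, some $f\in\mathcal F$ has the following property. Whenever $C\ge1$ and $\ln(R/c)\ge A_1\ln(8C)/\gamma$, every $(C,\alpha,c)$-stabilizing alphabet on $B_R$ satisfies*
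$$|\mathcal A|\ge K^{\Gamma/\gamma}\,\frac{\ln(R/c)}{\ln^2(8C)}.\tag{16}$$

The system will contain a horseshoe on which the decay rate is slightly below $\alpha$. Every state can escape from it in time about $\ln K/\gamma$, which gives Assumption 2. However, escape from the horseshoe requires an input that specifies the current state very accurately, and one signal can do this for only a few states.

Auxiliary symbols introduced in this section are local to it.

### A. Construction

Put $k:=d-2$. Choose $L'\in(\lambda,L)$ so that the rates
$$\mu:=L'+\lambda,\qquad\mu':=\min\{L'-\lambda,\ \mu/k\}$$
satisfy $k(\mu+\mu')>\Gamma$. This is possible because $k(\mu+\mu')\to\Gamma_*$ as $L'\to L$.

We then choose, in this order, a small $\zeta\in(0,1)$, a large multiple $b\ge160$ of $32$, a small $\omega>0$, and a small $\gamma_0$. Define
$$T_H:=\frac{\ln b}{k\mu'},\qquad M:=e^{\mu T_H}\ge b,\qquad P:=T_H+1+\frac8\zeta,\qquad\kappa:=\frac{(1+\zeta)\gamma}\lambda.$$
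Let $J$ be the largest integer with
$$\frac{\lambda\kappa(J+3)P}{1-\kappa}\le(1-\zeta)\ln K.\tag{17}$$
Set $I:=\lfloor J\ln M/\ln b\rfloor$ and $\delta:=b^{-I}$. We may assume $T_H\ge1$ and $I\ge J\ge3$. Note that
$$M^{-J}\le\delta\le M^{1-J}.\tag{18}$$

**An auxiliary system.** Its state is $y=(a,z)\in\mathbb R\times\mathbb R^k$, and its time $s\in\mathbb R$ is called the *clock*. Its input is $u=(\hat u,u_0)\in\mathbb R^d\times[-1,1]$. We write $|\cdot|$ for the maximum norm.

Divide each *period* $[mP,(m+1)P]$, $m\in\mathbb Z$, into four phases of length $2/\zeta$ followed by one of length $T_H+1$. Choose $P$-periodic, 1-Lipschitz weights $w_j(s)\ge0$ that vanish outside phase $j$. For $j\le4$, take $w_j\le\zeta$ with integral $1$ over a period. Take $w_5\le1$ with integral $T_H$.

Let $\psi_\ell(t):=[\mathrm d(t,\ell\mathbb Z)-\ell/8]_+$. Define a continuous staircase $q$ as follows. For each integer $|j|\le b/32$, it equals $j/b$ within distance $3/(8b)$ of $j/b$. It is affine between these intervals and constant beyond them. Thus $|q|\le1/32$, $q$ is 4-Lipschitz, and $q$ is constant within distance $3/(8b)$ of every point of $\mathbb Z/b$.

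In period $m$, let $i\in\{1,\dots,k\}$ satisfy $i\equiv m\pmod k$. The dynamics are as follows, and coordinates that are not listed stay constant.

| Phase | Dynamics |
|---|---|
| 1 | $z_i'=w_1u_0\,[\delta-\lvert(s,y)-\hat u\rvert]_+$ |
| 2 | $a'=w_2u_0\,\big(\psi_\delta(z_i)+4\psi_{1/b}(a)\big)$ |
| 3 | $z_i'=w_3\,q(a)$ |
| 4 | $a'=-w_4\,q(z_i)$ |
| 5 | $a'=w_5\mu a,\quad z'=-w_5\mu'z$ |

Phase 5 multiplies $a$ by $M$ and $z$ by $b^{-1/k}$.

To localize the dynamics, multiply the fields of phases 1–4 by $\chi_1(|y|)$ and that of phase 5 by $\chi_2(|y|)$, where
$$\chi_1(t):=\min\{1,[5-t]_+\},\qquad\chi_2(t):=\min\{1,[1-\zeta\ln(t/5)]_+\}.$$
Call the result $y'=G(s,y,u)$. The field $G$ vanishes for $|y|\ge Y:=5e^{1/\zeta}$. It is bounded and Lipschitz in $(s,y)$, uniformly in $u$ and $\gamma$.

**The system on $\mathbb R^d$.** Write $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{d-1}$. For $x_0\le0$, let $f(x,u):=-\lambda x$. For $x_0>0$, put $s:=-\lambda^{-1}\ln x_0$ and $y:=\bar x/(\omega x_0)$, and let
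$$f(x,u):=\sigma(y)\big[-\lambda x+\big(0,\ \omega x_0G(s,y,u)\big)\big],\qquad\sigma(y):=1-\kappa\min\{1,[2-|y|]_+\}.$$
Then
$$\dot x_0=-\lambda\sigma x_0,\qquad\dot s=\sigma,\qquad dy/ds=G.$$
The cone $\{x_0>0,\ |y|<Y\}$ is invariant, and $f=-\lambda x$ outside it. We take $\omega$ so small that, on this cone,
$$x_0\le\|x\|\le\min\{2,K^\zeta\}\,x_0.\tag{19}$$
In particular, all trajectories are bounded.

### B. Stabilizability

**Lemma 3 (Escape Lemma).** *The set $\{|a|\ge5\}$ is forward invariant under all inputs. From any clock $s_0$ and any state with $|y|\le2$, some piecewise continuous input reaches this set by clock $s_0+(J+3)P$.*

*Proof.* When $|a|\ge5$, only phase 5 acts, and it does not decrease $|a|$. This proves invariance.

Suppose that $|a|<5$ on the whole clock interval for every piecewise continuous input. A coordinate $z_i$ can grow in modulus only in phases 1 and 3 of every $k$-th period, and by at most $\delta+1/32\le1/16$ in that period. As long as $|z|\le5$, it is then divided by $b$ before it can grow again. Hence $|z|\le3$ and $\chi_2=1$ throughout.

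Let $m_0P$ be the first period boundary at or after $s_0$, and let $E_m$ be the set of states reachable at clock $mP$.

*(a) For $m_0\le m\le m_0+J+1$, we have $|a|<1/16$ on $E_m$.* Otherwise, with $u_0=0$, we would have $|a|\ge1/32$ after phase 4 and $|a|\ge M/32\ge5$ after phase 5. It follows that $|y|\le4$ during phases 1–4 of these periods, so the table applies without cutoffs.

*(b) For $m_0\le m\le m_0+J$, we have $\mathrm d(a,\mathbb Z/b)<1/(4b)$ on $E_m$.* Otherwise $a\in[(j+\frac14)/b,\ (j+\frac34)/b]$ for some integer $j$. On this interval $4\psi_{1/b}\ge1/(2b)$, which is the length of the interval. Phase 2 can therefore move $a$ to either of the points $(j+\frac14)/b$ and $(j+\frac38)/b$.

The staircase $q$ takes the same value at these two points. After phase 4, the two outcomes thus still differ by $1/(8b)$ in $a$. After phase 5, one of them has $|a|\ge M/(16b)\ge1/16$, contradicting (a).

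*(c) A growing segment.* In phase 1 of period $m_0$, let $\hat u$ follow the true value of $(s,y)$. A constant $u_0$ can then shift $z_i$ by any amount in $[-\delta,\delta]$. Use it to reach $\delta(\mathbb Z+\frac12)$, where $\psi_\delta(z_i)=3\delta/8$. Phase 2 can now shift $a$ by any amount in $[-\delta/8,\delta/8]$.

This gives a reachable segment of length $\delta/4$ parallel to the $a$-axis. By (b) and $\delta\le1/b$, the function $q(a)$ is constant on it. Phases 3 and 4 therefore translate the segment, and phase 5 stretches it by $M$.

By (b), the same happens in each following period with $u_0=0$. So $E_{m_0+J}$ contains a segment parallel to the $a$-axis of length $M^J\delta/4$. By (18) this length is at least $1/4$, contradicting (b). ∎

**Lemma 4 (Membership in $\mathcal F$).** *If $\zeta$, $\omega$ and $\gamma_0$ are small enough, then $f\in\mathcal F$.*

*Proof.* **Lipschitz constant.** Let $H:=\operatorname{diag}(\mu,-\mu',\dots,-\mu')$. We have $w_j\le\zeta$ for $j\le4$, and $|t\chi_2'(t)|\le\zeta$. Hence, almost everywhere,
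$$\partial_yG=w_5\chi_2H+O(\zeta),$$
with a constant that depends only on $d,L,\lambda$.

The derivatives of $\omega x_0G$ with respect to $\bar x$ and $x_0$ are, respectively,
$$\partial_yG\qquad\text{and}\qquad\omega\big(G-\lambda^{-1}\partial_sG-(\partial_yG)y\big).$$
Differentiating the factor $\sigma$ contributes $O_\zeta(\kappa/\omega)$ to $D_xf$. Therefore
$$D_xf=\sigma\operatorname{diag}\big(-\lambda,\ -\lambda\,\mathrm{Id}+w_5\chi_2H\big)+O(\zeta)+O_\zeta(\omega+\kappa/\omega).$$
The diagonal entries lie in $[-L',L']$, so the first term has $\ell_p$ operator norm at most $L'$. Our order of choices makes the remaining terms smaller than $L-L'$.

The field $f(\cdot,u)$ is locally Lipschitz away from the origin and continuous at the origin, where it vanishes. It is therefore globally $L$-Lipschitz.

**Gain.** Outside the cone there is nothing to prove. Inside it, use $u_0=0$ until $|y|\le2$, if that ever happens, and then apply Lemma 3. The total time spent with $\sigma<1$ is at most $(J+3)P/(1-\kappa)$. By (17), $x_0(t)\le K^{1-\zeta}e^{-\lambda t}x_0(0)$. Together with (19), this gives Assumption 2. ∎

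### C. Trapped Orbits

Let $(j_m)_{m\in\mathbb Z}$ be integers with $|j_m|\le b/32$, which we call *digits*. Define $y_m=(a_m,z_m)$ by
$$a_m:=\sum_{l\ge m}\frac{j_l}bM^{m-l},\qquad z_{m,i}:=\sum_{l<m,\ l\equiv i\ (\mathrm{mod}\ k)}\frac{j_l}b\,b^{(l-m)/k}.$$

**Lemma 5 (Trapping Lemma).**

*(i) Start at $y_{m_0}$ at clock $m_0P$, with any input. As long as the total distance moved during phases 1 is at most $\delta/16$, we have $|y|\le1$, and $|y-y_m|\le\delta/16$ during phase 1 of each period $m$.*

*(ii) If the digits are independent and uniform, then for every $m$ and every $\hat y\in\mathbb R^{d-1}$,*
$$\Pr\big[|y_m-\hat y|\le2\delta\big]\le\pi_0:=(b/16)^{-(J-2)-k(I-2)}.$$

*Proof.* (i) For $i\equiv m$, summing geometric series gives
$$|a_m-j_m/b|\le\frac1{16b},\qquad|z_{m,i}|\le\frac1{16b},\qquad\mathrm d(z_{m,i},\delta\mathbb Z)\le\frac\delta{16}.$$
The last bound holds because the first $I-1$ terms of $z_{m,i}=\sum_{n\ge1}j_{m-nk}b^{-1-n}$ are multiples of $\delta$.

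Suppose that $a=a_m$ and $|z-z_m|\le\delta/16$ after phase 1 of period $m$. Both $\psi$ terms then vanish, so phase 2 does nothing. Phase 3 adds $j_m/b$ to $z_i$, which leaves $z_i$ within $1/(8b)$ of $j_m/b$. Phase 4 therefore subtracts $j_m/b$ from $a$.

After phase 5 we have $a=a_{m+1}$, and $z-z_{m+1}$ equals $b^{-1/k}$ times the earlier deviation. Only phase 1 can increase the deviation, and $|y|\le1$ in every phase. The claim follows by induction.

(ii) For $\beta\ge b$, consider two sums $\sum_{n\ge0}(j_n/b)\beta^{-n}$ whose digits first differ at position $n$. They are at distance at least
$$\beta^{-n}\Big(\frac1b-\frac1{16(\beta-1)}\Big)\ge\frac{\beta^{-n}}{2b}.$$
The coordinate $a_m$ is such a sum with $\beta=M$. Each $z_{m,i}$ is such a sum with $\beta=b$, multiplied by a fixed factor of at least $1/b$.

By (18), a difference in the first $J-2$ digits of $a_m$ changes it by at least $b\delta/2>4\delta$. The same holds for the first $I-2$ digits of each $z_{m,i}$. The event therefore determines all these digits. They have distinct indices, and each has more than $b/16$ possible values. ∎

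*Proof of Theorem 4.* Let $\mathcal A$ be $(C,\alpha,c)$-stabilizing. Put $T:=\ln(8C)/(\zeta\gamma)$ and $A_1:=12\lambda/\zeta$. Then $\ln(R/c)\ge12\lambda T$. For small $\gamma_0$ we also have $T\ge\max\{P,1/\lambda\}$.

**Step 1: Windows.** A *window* is a block of $\lceil T/P\rceil$ consecutive periods on which $2c\le x_0\le R/2$. Its clock length lies in $[T,2T]$. The available clock interval has length $\lambda^{-1}\ln(R/(4c))$. We can therefore choose $W$ nonoverlapping windows with
$$W\ge\frac{\ln(R/(4c))}{2\lambda T}-\frac32\ge\frac{\ln(R/c)}{4\lambda T}.$$

**Step 2: An orbit that the alphabet misses.** Choose the digits at random, and let
$$Z_m:=[mP-\delta,\ (m+1)P+\delta]\times\{y:|y-y_m|\le2\delta\}.$$
The first coordinate of a fixed $\hat u$ is compatible with at most two values of $m$. By Lemma 5(ii), $\sum_m\Pr[\hat u\in Z_m]\le2\pi_0$.

For $v\in\mathcal A$, let $e_m(v)$ be the fraction of the interval $(0,\min\{\tau_v,T\}]$ during which the $\hat u$-component of $v$ lies in $Z_m$. Then
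$$\mathbb E\sum_{v\in\mathcal A}\sum_me_m(v)\le2\pi_0|\mathcal A|.$$
So there are a digit sequence and a window $\mathcal W$ with
$$\sum_{v\in\mathcal A}\sum_{m\in\mathcal W}e_m(v)\le\frac{2\pi_0|\mathcal A|}W.$$

In any concatenation, the numbers $\min\{\tau_v,T\}$ of the signals begun before time $T$ sum to at most $2T$. Hence, within $[0,T]$, every concatenation has $\hat u\in\bigcup_{m\in\mathcal W}Z_m$ for a total time of at most $4T\pi_0|\mathcal A|/W$.

**Step 3: This orbit decays too slowly.** Suppose that $|\mathcal A|<W/(64T\pi_0)$, so that this total time is less than $1/16$. Let $m_0$ be the first period of $\mathcal W$, and let $x$ be the state with clock $m_0P$ and $y=y_{m_0}$. By (19), $x\in B_R$. Since $\dot s\le1$, the clock stays in $\mathcal W$ up to time $T$.

While Lemma 5(i) applies, the field of phase 1 in period $m$ vanishes unless $\hat u\in Z_m$, and its size is at most $\delta$. The distance moved during phases 1 therefore cannot reach $\delta/16$ by time $T$.

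Thus, under every concatenation, $|y|\le1$ on $[0,T]$, and $x_0$ decays at rate $\lambda(1-\kappa)=\alpha-\zeta\gamma$. By (19) and the definition of a window,
$$x_0(T)=8Ce^{-\alpha T}x_0(0)\ge4Ce^{-\alpha T}\|x\|,\qquad x_0(T)\ge2c.$$
Averaging these inequalities contradicts (2). We conclude that
$$|\mathcal A|\ge\frac W{64T\pi_0}\ge\frac{\zeta^2\gamma^2}{256\lambda\pi_0}\cdot\frac{\ln(R/c)}{\ln^2(8C)}.\tag{20}$$

**Step 4: The exponent.** As $\gamma\to0$, (17) gives $\gamma JP\to\frac{1-\zeta}{1+\zeta}\ln K$. Also $I/J\to\ln M/\ln b$, and $\ln b+k\ln M=k(\mu+\mu')T_H$. Hence
$$\gamma\ln\frac1{\pi_0}\ \longrightarrow\ \frac{1-\zeta}{1+\zeta}\Big(1-\frac{\ln16}{\ln b}\Big)\frac{T_H}P\,k(\mu+\mu')\ln K.$$
For $\zeta$ small and then $b$ large, this limit exceeds $\Gamma\ln K$. For small $\gamma_0$, (20) then implies (16). ∎

### D. The Worst-Case Exponent

Fix $R$. Let $N_f(\alpha,c)$ be the least size of an NCP that achieves (2) on $B_R$ with $C=2K$. The worst-case size per unit of $\ln(R/c)$ is
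$$\mathcal N(\alpha):=\sup_{f\in\mathcal F}\ \limsup_{c\to0}\frac{N_f(\alpha,c)}{\ln(R/c)}.$$

**Corollary 1 (Optimality of the Exponent).** *In an $\ell_p$ norm, let $d\ge3$, $K>1$ and $L>\lambda$. Let $\rho$ correspond to the tuned horizon. Then*
$$\min\Big\{d-1,\ \frac{2(d-2)L}{L+\lambda}\Big\}\le\liminf_{\alpha\uparrow\lambda}\frac{\ln\mathcal N(\alpha)}{\ln(1/\rho)}\le\limsup_{\alpha\uparrow\lambda}\frac{\ln\mathcal N(\alpha)}{\ln(1/\rho)}\le d-1.$$
*In particular, if $d\ge4$ and $L\ge\frac{d-1}{d-3}\lambda$, then*
$$\lim_{\alpha\uparrow\lambda}\,(\lambda-\alpha)\ln\mathcal N(\alpha)=(d-1)(L+\lambda)\ln K.$$

*Proof.* The upper bound follows from (5) and (15). For the lower bound, apply Theorem 4 with $C=2K$ and $|\mathcal A|\le N+1$, and let $\Gamma\uparrow\Gamma_*$. Finally, $\Gamma_*=(d-1)\Lambda$ exactly when $(d-3)L\ge(d-1)\lambda$. ∎

**Remark 2 (Scope).** The lower exponent in Corollary 1 always exceeds $d-2$. For $d=3$ it tends to $2$ as $L/\lambda\to\infty$. So for every $d\ge3$, no number below $d-1$ is a valid exponent for all $K,\lambda,L$.

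Allowing the much larger gain in (4) does not change these exponents, because its logarithm is $O(1/\gamma)$ at the tuned horizon. The hard system depends on $\alpha$, so the lower bound is a minimax statement over $\mathcal F$.

## VI. Conclusions

Allowing some stored signals to reposition the state, without decreasing its norm, changes the sample complexity of chain policies.

1. For $d\ge2$ and $\rho\le1/8$, the exponent $d$ of [3] drops to $d-1$, at the cost of the prefactor in (14), and the gain stays below $2K$.
2. In $\ell_p$ norms with $K>1$, this exponent is optimal among all selection rules when $d\ge4$ and $L\ge\frac{d-1}{d-3}\lambda$. For $d=3$ it is optimal in the limit $L/\lambda\to\infty$.
3. For the accessible analytic systems of Theorem 3, the dependence on $1/(\lambda-\alpha)$ is polynomial.

We have not determined the exact exponent for $d=2$, for $d=3$ at a fixed ratio $L/\lambda$, or for $d\ge4$ below the stated threshold on $L/\lambda$.
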